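# Exact convergence rates of the monotone Newton method for analytic order-convex matrix equations of Z-type

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a matrix equation $F(X)=0$, where $F$ is differentiable and order convex on $[X_0,Y_0]$ and of Z-type, that is, $-F'$ is a Z-matrix there. First, we show that if $F(X_0)>0\ge F(Y_0)$, the Newton sequence from $X_0$ converges monotonically to the minimal solution $S$. This removes three hypotheses from the singular monotone Newton theorem of Seo and Seo. Our main theorem then gives the exact asymptotic error when $F$ is also analytic near $S$. If $F'(S)$ is singular, of any corank, the error is asymptotic to $c\theta^k$ with $c>0$ and $\theta=(1-1/m)^{1/q}$. The integers $m\ge2$ and $q\ge1$ are determined by the singular classes of $F'(S)$ and their multiplicities. For a polynomial system with nonnegative coefficients and a positive, singular least fixed point, the Newton method from $0$ takes asymptotically exactly $2^{\nu-1}$ steps per bit, where $\nu$ is the index of the Jacobian. This closes the gap between the bounds $2^{N-1}$ and $N2^N$ of Esparza, Kiefer and Luttenberger for $N$ unknowns.

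**Keywords** Order-convex function · Nonlinear matrix equation · Newton method · Singular M-matrix · Convergence rate

**Mathematics Subject Classification** 65H10

## 1 Introduction

We begin with notation. Inequalities between matrices are entrywise, and $A>B$ means that every entry of $A-B$ is positive. We call $A$ and $B$ *comparable* if $A\le B$ or $B\le A$, and put $[A,B]=\{X:A\le X\le B\}$. A *Z-matrix* has the form $rI-B$ with $B\ge0$. It is an *M-matrix* if $r\ge\rho(B)$. By stacking columns, we identify $\mathbb R^{n_1\times n_2}$ with $\mathbb R^N$, $N=n_1n_2$, and write the unknown matrix as a vector $x$. Superscripts on vectors count iterations, and subscripts select entries or blocks. The $j$th unit vector is $\mathbf 1_j$, and $\|\cdot\|$ is the maximum norm.

Order-convex equations include nonsymmetric algebraic Riccati equations and the fixed point equations of quasi-birth-and-death processes, branching processes and stochastic grammars. In critical models, the derivative at the desired solution is singular.

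The monotone Newton theorem of Ortega and Rheinboldt (2000) requires a nonsingular derivative. Guo and Laub (2000) studied the singular case for Riccati equations, where the rate $1/2$ appears. Damm and Hinrichsen (2003) proved convergence for concave operators with resolvent positive derivatives from a stabilizing starting point, allowing a singular limit. Seo and Seo (2020, Theorem 3.8) proved the *singular monotone Newton theorem*. It assumes that $F(X_0)>0\ge F(Y_0)$, that $-F'(X_0)$ is a Z-matrix, that $-F'(Y_0)$ is an M-matrix, and that $F'(B)-F'(A)$ is nonnegative and irreducible whenever $A<B$. It gives monotone convergence but no rate.

Reddien (1978), Griewank and Osborne (1981) and Decker et al. (1983) developed a local theory of singular roots. It gives the ratios $1/2$ and $1-1/m$ under regularity conditions, for starting points in suitable regions.

Global rates are known for polynomial systems $x=P(x)$ with nonnegative coefficients. Esparza et al. (2010) showed that asymptotically $N2^N$ Newton steps per bit suffice and that $2^{N-1}$ may be necessary. Stewart et al. (2015) analyzed a rounded method which treats the strongly connected components one at a time. After an explicit threshold, it needs at most $2^f$ steps per component and bit, where $f$ is the nonlinear depth. Etessami et al. (2013) used the critical depth in upper bounds for probabilistic systems. The observation that a critical component can take the square root of the error passed to it comes from these papers. Similar dyadic exponents occur for decomposable branching processes (Foster and Ney 1976).

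For analytic order-convex equations of Z-type, we determine the rate of each entry of a monotone Newton sequence started strictly below its limit. We need no irreducibility, no monotonicity of $F'$ and no restriction on the corank. The rates are asymptotic, and we do not give explicit thresholds.

**Definition 1.1** A solution $s$ of $F(x)=0$ in an order interval is the *minimal solution* there if $s\le x$ for every solution $x$ in that interval.

We use the following standard facts. Every $1\times1$ matrix is regarded as irreducible.

**Theorem 1.2** (Berman and Plemmons 1994, Chapters 2 and 6) *Let $A$ be a Z-matrix.*

1. *The following are equivalent: $A$ is a nonsingular M-matrix; $A^{-1}$ exists and is nonnegative; $Av>0$ for some $v>0$; no nonzero $u\ge0$ satisfies $u^TA\le0$.*
2. *If $A$ is a nonsingular M-matrix, so are its principal submatrices and all Z-matrices $B\ge A$. Limits and principal submatrices of M-matrices are M-matrices.*
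3. *Let $A$ be an irreducible M-matrix. If it is nonsingular, then $A^{-1}>0$. Otherwise, its left and right null spaces are each spanned by a positive vector.*

Section 2 collects properties of order-convex functions. Section 3 proves convergence of the Newton method. The main theorem is proved in Sect. 4, and examples follow in Sect. 4.1.

## 2 Order-convex functions

Throughout, $M(x)=-F'(x)$.

**Definition 2.1** Let $x^0<\bar x$. Let $F$ map an open set containing $[x^0,\bar x]$ to $\mathbb R^N$ and be Fréchet differentiable at each point of $[x^0,\bar x]$. On this interval, $F$ is *order convex* if its entries are convex on every segment with comparable endpoints. It is *of Z-type* if every $M(x)$ is a Z-matrix. We call $F$ *admissible* if it has both properties.

For admissible $F$ and $x,y\in[x^0,\bar x]$, convexity and the mean value theorem give

$$F(y)\ge F(x)-M(x)(y-x)\quad\text{if $x$ and $y$ are comparable,}\tag{2.1}$$

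$$F_i(x)\le F_i(y)\quad\text{if $x\le y$ and $x_i=y_i$.}\tag{2.2}$$

**Lemma 2.2** *Let $F$ be admissible on $[x^0,\bar x]$ with $F(x^0)>0\ge F(\bar x)$. Then $F(x)=0$ has a minimal solution $s$ in this interval, and $s>x^0$.*

*Proof* The set $\{y\in[x^0,\bar x]:F(y)\le0\}$ is compact and nonempty. By (2.2), it is closed under entrywise minima. Hence a point $s$ of this set with the smallest sum of entries is its least element.

If $s_i=x_i^0$, then $F_i(s)\ge F_i(x^0)>0$, which is impossible. So $s>x^0$. If $F_i(s)<0$, then by continuity and (2.2) the point $s-\delta\mathbf 1_i$ lies in the set for small $\delta>0$. This is also impossible, so $F(s)=0$. □

**Lemma 2.3** *Let $g(y,b)$ be $C^\infty$ near a cube $[0,\delta]^n$, and let $|g(y,b)|\le c\|y\|^m$ on the cube for an integer $m\ge1$. Then all $y$-derivatives of $g$ of order less than $m$ vanish at the points $(0,b)$ of the cube. Moreover, $\partial_yg=O(\|y\|^{m-1})$ and $\partial_bg=O(\|y\|^m)$ uniformly on the cube.*

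*Proof* For fixed $b$, the Taylor polynomial in $y$ of degree $m-1$ is $O(\|y\|^m)$ as $y\to0$ in the nonnegative orthant. So it is zero. Its coefficients vanish for all $b$, and hence so do their $b$-derivatives. Now apply Taylor's theorem to $\partial_yg$ and $\partial_bg$. □

For the rest of this section, let $F$ be admissible on $[x^0,s]$ and $C^\infty$ near $s$, with $F(s)=0$. Put

$$A=M(s),\qquad G(e)=F(s-e)=Ae+R(e).$$

We consider only small $e\ge0$. Then $R(e)=O(\|e\|^2)$ and $R'(e)=O(\|e\|)$, and $R(e)\ge0$ by (2.1). An index set $W$ is *closed* if $A_{ij}=0$ for all $i\in W$, $j\notin W$.

The next lemma controls dependence on variables that $A$ does not detect.

**Lemma 2.4** *Let $W$ be closed, with complement $B$. Then*

$$0\le R_W(e_W,e_B)\le R_W(e_W,0),\tag{2.3}$$

$$R_W(e)=O(\|e_W\|^2),\qquad \partial_WR_W(e)=O(\|e_W\|),\qquad \partial_BR_W(e)=O(\|e_W\|^2).\tag{2.4}$$

*Proof* By (2.2), $G_W(e_W,e_B)\le G_W(e_W,0)$. Since $(Ae)_W$ does not depend on $e_B$, we get (2.3). This gives the first estimate in (2.4), and Lemma 2.3 with $m=2$ gives the others. □

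## 3 The Newton method for an order-convex function

The Newton iteration is

$$M(x^k)h^k=F(x^k),\qquad x^{k+1}=x^k+h^k,\qquad k=0,1,2,\dots\tag{3.1}$$

In the next proof, we test singularity with a nonnegative left vector, as Damm and Hinrichsen (2003) do. An additional block argument is needed, because $F$ is convex only in comparable directions and $h^k$ may have zero entries.

**Theorem 3.1** *Let $F$ be admissible on $[x^0,\bar x]$ with $F(x^0)>0\ge F(\bar x)$. Then every $M(x^k)$ is a nonsingular M-matrix, $F(x^k)\ge0$, and $\{x^k\}$ is nondecreasing and converges to the minimal solution $s>x^0$.*

*Proof* Lemma 2.2 and (2.1) give $s-x^0>0$ and $M(x^0)(s-x^0)\ge F(x^0)>0$. So $M(x^0)$ is a nonsingular M-matrix, and $h^0>0$.

Suppose that $x=x^k\in[x^0,s]$, that $F(x)\ge0$, and that $M(x)$ is a nonsingular M-matrix. Write $h=h^k$ and $y=x+h$. From $M(x)(s-x)\ge F(x)\ge0$ we get $x\le y\le s$, and (2.1) gives $F(y)\ge0$. Put

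$$U=\{i:F_i(y)=0\},\qquad J=\{j:h_j=0\}.$$

We claim that

$$M_{ij}(y)\ge M_{ij}(x)\quad\text{for }i\in U,\text{ provided that }j\notin J\text{ or }i\in J.\tag{3.2}$$

Let $j\notin J$. For small $\delta>0$ we have $y-\delta\mathbf 1_j\ge x$, so (2.1) gives $F_i(y-\delta\mathbf 1_j)\ge\delta M_{ij}(x)$. Dividing by $\delta$ and letting $\delta\to0$ proves (3.2).

Let $i\in J$. Then $k\ge1$, so $x>x^0$. Moreover,

$$0\le F_i(x)=\sum_{l\notin J}M_{il}(x)h_l\le0.$$

Hence $F_i(x)=0$, and $M_{il}(x)=0$ for $l\notin J$. By (2.2), $F_i(y-\delta\mathbf 1_j)\ge F_i(x-\delta\mathbf 1_j)$ for small $\delta>0$. Since $F_i(x)=F_i(y)=0$, we obtain (3.2) again.

In particular, $M_{ij}(y)=0$ for $i\in U\cap J$ and $j\in U\setminus J$. So $M_{UU}(y)$ is block triangular. By (3.2), its diagonal blocks dominate the corresponding principal submatrices of $M(x)$. Thus it is a nonsingular M-matrix if $U\neq\emptyset$.

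Now let $u\ge0$ satisfy $u^TM(y)\le0$. Then

$$0\ge u^TM(y)(s-y)\ge u^TF(y)\ge0,$$

so $u$ vanishes outside $U$. It follows that $u_U^TM_{UU}(y)\le0$, and hence $u=0$. By Theorem 1.2, $M(y)$ is a nonsingular M-matrix. This completes the induction.

The sequence increases to a limit $x^*\le s$. With $\delta=\min_i h_i^0$ and $k\ge1$, (2.1) gives

$$\delta M_{ii}(x^k)\le F_i(x^k-\delta\mathbf 1_i)-F_i(x^k).$$

So the diagonal entries of $M(x^k)$ are bounded. Therefore $0\le F_i(x^k)\le M_{ii}(x^k)h_i^k\to0$. Hence $F(x^*)=0$, and $x^*=s$ by minimality. □

**Remark 3.2** The hypotheses of Seo and Seo (2020, Theorem 3.8) imply admissibility. Indeed, monotonicity of $F'$ gives convexity along strictly positive directions, and it gives (2.2) for points strictly above $X_0$. Both properties extend to the whole interval by continuity of $F$, and (2.2) implies that $F$ is of Z-type.

Thus monotonicity of $F'$, irreducibility, and the M-matrix condition at $Y_0$ are not needed for convergence. Under their stronger hypotheses, the sequence increases strictly.

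## 4 Convergence rates for order-convex equations

**Assumption 4.1** The function $F$ is admissible on $[x^0,s]$, where $x^0<s$ and $F(s)=0$, and it is $C^\infty$ near $s$. Every $M(x^k)$ in (3.1) is a nonsingular M-matrix, and $\{x^k\}$ is nondecreasing with limit $s$.

This assumption is in force throughout the section. It holds under the hypotheses of Theorem 3.1 whenever $F$ is $C^\infty$ near $s$.

The matrix $A=M(s)$ is an M-matrix, and $F(x^k)\ge0$ for $k\ge1$ by (2.1). Put $e^k=s-x^k$. Since $h^k=e^k-e^{k+1}$, iteration (3.1) becomes

$$Ae^{k+1}=R'(e^k)h^k-R(e^k),\qquad 0\le h^k\le e^k.\tag{4.1}$$

For a closed set $W$, (2.4) therefore gives

$$A_{WW}e_W^{k+1}=O(\|e_W^k\|^2).\tag{4.2}$$

Draw an edge $i\to j$ when $i\ne j$ and $A_{ij}\ne0$. The strongly connected components of this graph are the *classes*. A class $C$ has *access* to $D$ if $C=D$ or a path leads from $C$ to $D$. We call $C$ *singular* if $A_{CC}$ is singular.

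**Definition 4.2** For a singular class $C$, choose $u,v>0$ with $u^TA_{CC}=0$, $A_{CC}v=0$ and $u^Tv=1$. Extend $v$ by zeros when necessary, and put

$$\varphi_C(t)=u^TF_C(s-tv)=u^TR_C(tv).$$

The *multiplicity* $m_C\in\{2,3,\dots,\infty\}$ is the order of vanishing of $\varphi_C$ at $0$. For a nonsingular class, put $m_C=1$.

When all multiplicities are finite, define recursively

$$\sigma_C=\max\{\theta_D: D\ne C,\ C\text{ has access to }D\},\qquad \theta_C=\max\Big\{1-\frac1{m_C},\ \sigma_C^{1/m_C}\Big\},\tag{4.3}$$

where the maximum of the empty set is $0$.

If $C$ has no access to a singular class, then $\theta_C=0$. Otherwise, $1/2\le\theta_C<1$. Since $(1-1/m)^m<\exp(-1)<1/2$, the two terms in (4.3) never tie when $\sigma_C>0$:

$$\sigma_C>0\quad\Longrightarrow\quad\theta_C=\sigma_C^{1/m_C}>1-1/m_C.\tag{4.4}$$

Fix a class $C$. Let $L$ be the union of the other classes to which $C$ has access, and let $B$ be the complement of $C\cup L$. Both $L$ and $C\cup L$ are closed. We write

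$$e=(y,z,b)=(e_C,e_L,e_B).$$

If $C$ is nonsingular, (4.2) gives

$$A_{CC}y^{k+1}+A_{CL}z^{k+1}=O(\|y^k\|^2+\|z^k\|^2).\tag{4.5}$$

Since $0\le z^{k+1}\le z^k$, it follows for large $k$ that

$$\|y^{k+1}\|\le\tfrac14\|y^k\|+O(\|z^k\|).\tag{4.6}$$

If $C$ is singular, we split off the null direction, as is usual for singular roots (Reddien 1978). Put

$$t=u^Ty,\qquad w=y-tv,\qquad p=-u^TA_{CL}z\ge0.$$

Then $u^Tw=0$, and $t$ has the same order as $\|y\|$ because $y\ge0$. The values at $e^k$ are denoted by $t_k$, $w^k$ and $p_k$.

The next lemma shows that the sign of the residual alone forces $(y,z)$ close to the null direction.

**Lemma 4.3** *Let $C$ be singular. For all sufficiently small $e\ge0$ with $G(e)\ge0$,*

$$\|w\|+\|z\|=O(\varphi_C(t)).$$

*Proof* We first show that $\|z\|=O(p)$. If $j\in L$ is the end of an edge from $C$, then $z_j=O(p)$ because $u>0$. If $i\to j$ is an edge inside $L$, then $G_i(e)\ge0$ and (2.4) give

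$$|A_{ij}|z_j\le A_{ii}z_i+R_i(e)\le A_{ii}z_i+O(\|z\|^2).$$

Every index in $L$ is reached by an edge from $C$ followed by a path inside $L$. Hence $\|z\|=O(p+\|z\|^2)$, and so $\|z\|=O(p)$.

Put $r=\varphi_C(t)+\|e\|(\|w\|+\|z\|)$. By (2.3) and the estimate $R'(e)=O(\|e\|)$,

$$0\le R_C(e)\le R_C(y,z,0)=R_C(tv,0,0)+O\big(\|e\|(\|w\|+\|z\|)\big).$$

Since $R\ge0$ and $u>0$, this gives $R_C(e)=O(r)$. We also have

$$0\le G_C(e)=A_{CC}w+A_{CL}z+R_C(e),\qquad u^TG_C(e)=u^TR_C(e)-p.\tag{4.7}$$

Thus $p$ and $G_C(e)$ are $O(r)$. Then $z=O(r)$, and hence $A_{CC}w=O(r)$. The matrix $A_{CC}$ is injective on $\{w:u^Tw=0\}$, so $w=O(r)$. For small $e$, the term $\|e\|(\|w\|+\|z\|)$ can be absorbed into the left side. □

**Lemma 4.4** *Let $C$ be singular. Then $t_k>0$ and $\varphi_C(t_k)>0$ for all large $k$. In particular, $m_C<\infty$ if $F$ is analytic near $s$.*

*Proof* Suppose that $\varphi_C(t_k)=0$ for a large $k$. Lemma 4.3 gives $e^k=(t_kv,0,b^k)$. The function $\varphi_C$ is convex and nonnegative with $\varphi_C(0)=0$, so it vanishes on $[0,t_k]$. By (2.3), $R_C(tv,0,b^k)=0$ for $0\le t\le t_k$.

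If $t_k>0$, differentiation gives $R_C'(e^k)v=0$. If $t_k=0$, the same follows from (2.4). In either case,

$$M_{CC}(x^k)v=A_{CC}v+R_C'(e^k)v=0,$$

contrary to Theorem 1.2(2). So $\varphi_C(t_k)>0$, and therefore $t_k>0$. Since $t_k\to0$, the function $\varphi_C$ is not identically zero near $0$. □

**Lemma 4.5** *Let $C$ be singular with $m=m_C<\infty$, and write $\varphi_C(t)=at^m+O(t^{m+1})$ with $a>0$. For large $k$, we have $w^k=O(t_k^m)$ and*

$$t_{k+1}=\Big(1-\frac1m\Big)t_k+\frac{p_{k+1}}{ma\,t_k^{m-1}}+O(\|e^k\|t_k),\tag{4.8}$$

$$p_k\le at_k^m\big(1+O(\|e^k\|)\big).\tag{4.9}$$

*Proof* We omit the index $k$ and mark the next iterate by $+$. Since $0\le t^+\le t$, Lemma 4.3 shows that $w,z,w^+,z^+$ are all $O(t^m)$.

Put $g(t,b)=u^TR_C(tv,0,b)$. By (2.3), $0\le g(t,b)\le\varphi_C(t)$, so Lemma 2.3 applies. Since $\partial_t^mg(0,0)=m!\,a$, Taylor's theorem gives

$$g=at^m+O(\|e\|t^m),\qquad \partial_tg=mat^{m-1}+O(\|e\|t^{m-1}),\qquad \partial_bg=O(t^m).$$

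The point $e$ differs from $\hat e=(tv,0,b)$ by $O(t^m)$. Hence $R'(e)=R'(\hat e)+O(t^m)$ and

$$u^TR_C(e)=at^m+O(\|e\|t^m).\tag{4.10}$$

Together with (4.7), this proves (4.9).

Next, decompose the Newton step as

$$h=(t-t^+)(v,0,0)+(w-w^+,z-z^+,0)+(0,0,h_B),$$

and apply $u^TR_C'(e)$ to the three terms. The first gives $(t-t^+)(\partial_tg+O(t^m))$. The second gives $O(\|e\|t^m)$, because $R'(e)=O(\|e\|)$. The third gives $(\partial_bg+O(t^m))h_B=O(\|e\|t^m)$. Thus

$$u^TR_C'(e)h=mat^{m-1}(t-t^+)+O(\|e\|t^m).$$

Multiplying the rows $C$ of (4.1) by $u^T$ and using (4.10), we get

$$-p^+=mat^{m-1}(t-t^+)-at^m+O(\|e\|t^m).$$

This is (4.8). □

From now on, $\varepsilon_k$ denotes any scalar or vector sequence that is $O(\eta^k)$ for some $\eta<1$. The sequence may change from one occurrence to the next. We use the elementary fact that

$$d_k\ge0,\quad d_{k+1}\le\kappa d_k+\varepsilon_k\ \text{ for large }k,\quad 0\le\kappa<1\qquad\Longrightarrow\qquad d_k=\varepsilon_k.\tag{4.11}$$

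The remainder in (4.8) involves the whole error, including classes to which $C$ has no access. We therefore need a crude bound for all classes first.

**Lemma 4.6** *If all multiplicities are finite, then $e^k=\varepsilon_k$.*

*Proof* We use induction along the access order, so we may assume that $z^k=\varepsilon_k$. For nonsingular $C$, apply (4.11) to (4.6).

Let $C$ be singular and let $k$ be large. If $p_{k+1}\le at_k^m/2$, then (4.8) gives $t_{k+1}\le(1-\frac1{4m})t_k$. Otherwise, $t_{k+1}\le t_k<(2p_{k+1}/a)^{1/m}$. In both cases,

$$t_{k+1}\le\Big(1-\frac1{4m}\Big)t_k+\varepsilon_k.$$

Hence $t_k=\varepsilon_k$, and so $y^k=\varepsilon_k$. □

We can now prove the main theorem.

**Theorem 4.7** (Singular monotone Newton theorem with exact rates) *Suppose that Assumption 4.1 holds and that $F$ is analytic near $s$ or, more generally, that all multiplicities are finite. Then there is $\eta\in(0,1)$ for which the following hold.*

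1. *Let $Q$ be the union of the classes with $\theta_C=0$. Then $\|e_Q^{k+1}\|=O(\|e_Q^k\|^2)$.*

2. *If $\theta_C>0$ and $i\in C$, there is $c_i>0$ such that*
$$s_i-x_i^k=c_i\,\theta_C^{\,k}\big(1+O(\eta^k)\big).$$

3. *If $F'(s)$ is singular, then in any norm the error equals $c\,\theta^k(1+O(\eta^k))$, where $c>0$ and*
$$\theta=\max\Big(1-\frac1{m_{C_1}}\Big)^{1/(m_{C_2}\cdots m_{C_r})}.\tag{4.12}$$
*The maximum is over all chains $C_1,\dots,C_r$, $r\ge1$, of distinct singular classes in which $C_{j+1}$ has access to $C_j$. An empty product equals $1$.*

*Proof* The set $Q$ is closed and $A_{QQ}$ is nonsingular, so (4.2) gives statement 1. In particular, $e_Q^k$ decays faster than every geometric sequence.

We prove statement 2 by induction along the access order. Fix $C$ with $\theta_C>0$, and write $\sigma=\sigma_C$ and $m=m_C$.

If $\sigma>0$, statement 1 and the induction hypothesis give

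$$z^k=\sigma^k(\zeta+\varepsilon_k),$$

where $\zeta\ge0$ is positive exactly on the classes $D\subset L$ with $\theta_D=\sigma$. By (4.3), $\theta_D\ge\theta_{D'}$ whenever $D$ has access to $D'$. So the value $\sigma$ is attained at a class $D\subset L$ with $A_{CD}\ne0$. Therefore

$$\xi:=-A_{CL}\zeta\ge0,\qquad \xi\ne0.$$

*Case 1: $C$ is nonsingular.* Here $\theta_C=\sigma\ge1/2$. Dividing (4.6) by $\sigma^{k+1}$ shows that $\|y^k\|/\sigma^k$ is bounded. Then (4.5) gives

$$y^k=\sigma^k(A_{CC}^{-1}\xi+\varepsilon_k).$$

By Theorem 1.2(3), $A_{CC}^{-1}\xi>0$.

*Case 2: $C$ is singular and $\sigma=0$.* Here $L\subset Q$, so $p_k$ decays faster than every geometric sequence. By (4.8), $t_{k+1}\ge t_k/3$ for large $k$. Since $t_k>0$, it follows that $p_{k+1}/t_k^m=\varepsilon_k$. Lemma 4.6 and (4.8) now give

$$t_{k+1}/t_k=1-1/m+\varepsilon_k.$$

Taking products, we get $t_k=\theta_C^k(\tau+\varepsilon_k)$ for some $\tau>0$.

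*Case 3: $C$ is singular and $\sigma>0$.* Here $\theta_C^m=\sigma$ by (4.4), and $p_k=\gamma\sigma^k(1+\varepsilon_k)$ with $\gamma=u^T\xi>0$. Put

$$\tau_k=\frac{t_k}{\theta_C^k},\qquad \ell=\Big(\frac{\gamma\sigma}a\Big)^{1/m},\qquad T(\omega)=\frac{(m-1)\omega+\ell^m\omega^{1-m}}{m\theta_C}.$$

By (4.9), $\liminf\tau_k^m\ge\gamma/a>\ell^m$. So $\tau_k\ge\ell$ for large $k$, and then $\ell^m\tau_k^{1-m}\le\tau_k$. Dividing (4.8) by $\theta_C^{k+1}$ and using Lemma 4.6, we obtain

$$\tau_{k+1}=T(\tau_k)+\varepsilon_k\tau_k.$$

By (4.4), $\kappa:=(1-1/m)/\theta_C<1$. For $\omega\ge\ell$,

$$0\le T'(\omega)=\kappa\big(1-(\ell/\omega)^m\big)\le\kappa.$$

Since $0<m\theta_C-m+1<1$, the map $T$ has the fixed point

$$\tau=\Big(\frac{\gamma\sigma}{a(m\theta_C-m+1)}\Big)^{1/m}>\ell.\tag{4.13}$$

Therefore

$$|\tau_{k+1}-\tau|\le(\kappa+|\varepsilon_k|)\,|\tau_k-\tau|+|\varepsilon_k|\tau.$$

By (4.11), $t_k=\theta_C^k(\tau+\varepsilon_k)$.

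In Cases 2 and 3, we have $w^k=O(t_k^m)$ with $m\ge2$. Hence $y^k=\theta_C^k(\tau v+\varepsilon_k)$ with $\tau v>0$. This proves statement 2, and one $\eta$ serves for all of the finitely many classes.

Finally, unfolding (4.3) shows that $\max_C\theta_C$ equals the number $\theta$ in (4.12). Statements 1 and 2 give $e^k=\theta^k(\tilde c+\varepsilon_k)$ with a nonzero vector $\tilde c\ge0$. This proves statement 3. □

Under the hypotheses of Seo and Seo (2020, Theorem 3.8), the matrix $A$ is irreducible. If $F$ is also analytic near $s$ and $A$ is singular, every entry therefore converges with the same exact ratio $1-1/m$, where $m$ is the multiplicity of the only class.

For polynomial systems with nonnegative coefficients, (4.12) depends only on the Jordan structure of $A$. The *index* of $A$ is the size of its largest Jordan block for the eigenvalue $0$.

**Corollary 4.8** *Let $P:\mathbb R^N\to\mathbb R^N$ be a polynomial map with nonnegative coefficients whose least nonnegative fixed point $s$ exists and is positive. Suppose that $I-P'(s)$ is singular, with index $\nu$. Then the Newton sequence for $P(x)-x=0$ from $x^0=0$ satisfies*

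$$\|s-x^k\|=c\,2^{-k/2^{\nu-1}}\big(1+O(\eta^k)\big)$$

*for some $c>0$ and $\eta\in(0,1)$. Hence $x^k$ has $k/2^{\nu-1}+O(1)$ correct bits.*

*Proof* The function $F(x)=P(x)-x$ is admissible on $[0,s]$. Esparza et al. (2010, Theorem 4.1) proved that its Newton sequence from $0$ is well defined, is nondecreasing and converges to $s$, with

$$(I-P'(x^k))^{-1}=\sum_{j\ge0}P'(x^k)^j\ge0.$$

Thus Assumption 4.1 holds.

Let $C$ be singular. Since $s$, $u$ and $v$ are positive, every monomial of $P_C$ with degree at least two in the variables $x_C$ contributes positively to $\varphi_C''(0)$. The other monomials contribute nothing. If no such monomial occurred, $\varphi_C$ would be affine and hence zero, contrary to Lemma 4.4. So $m_C=2$.

By the index theorem of Rothblum (1975), the index of a singular M-matrix is the largest number of singular classes in a chain. Thus (4.12) gives $\theta=2^{-1/2^{\nu-1}}$. □

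Since $\nu\le N$, asymptotically $2^{N-1}$ steps per bit always suffice for these systems. Example 4.11 shows that this number is attained.

Theorem 4.7 also identifies the best factor for a final relaxed step.

**Corollary 4.9** *Under the hypotheses of Theorem 4.7, let $i\in C$ with $\theta_C>0$. Then $h_i^{k+1}/h_i^k\to\theta_C$. For every fixed $\lambda$,*

$$s_i-(x_i^k+\lambda h_i^k)=c_i\theta_C^k\big(1-\lambda(1-\theta_C)+O(\eta^k)\big).$$

*In particular, the leading error term vanishes exactly when $\lambda=1/(1-\theta_C)$.*

*Proof* Substitute Theorem 4.7(2) into $h^k=e^k-e^{k+1}$. □

For $\theta_C=1/2$, this is the doubled Newton step used by Guo and Laub (2000). In general, the best factor differs from class to class.

### 4.1 Examples

**Example 4.10** For integers $m\ge2$ and $q\ge1$, let

$$F(x)=\begin{bmatrix}(1-x_1)^m\\(1-x_2)^q-(1-x_1)\end{bmatrix},\qquad x^0=\begin{bmatrix}1/2\\0\end{bmatrix},\qquad \bar x=s=\begin{bmatrix}1\\1\end{bmatrix}.$$

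Theorems 3.1 and 4.7 apply. The two classes have multiplicities $m$ and $q$, so $\theta=(1-1/m)^{1/q}$. Hence the rates that occur in Theorem 4.7(3) are exactly these numbers, and all of them occur with two unknowns.

For $m=q=2$, we have $e_1^k=2^{-k-1}$ and $e_2^{k+1}=e_2^k/2+e_1^{k+1}/(2e_2^k)$. Formula (4.13) gives $2^{k/2}e_2^k\to\frac12(\sqrt2-1)^{-1/2}$, in agreement with the first iterates.

| $k$ | 0 | 2 | 4 | 6 | limit |
|---|---|---|---|---|---|
| $2^{k/2}e_2^k$ | 1.0000 | 0.8250 | 0.7856 | 0.7784 | 0.7769 |

**Example 4.11** Following Esparza et al. (2010), let

$$P_1(x)=\tfrac12(1+x_1^2),\qquad P_j(x)=\tfrac14(x_{j-1}+x_j)^2,\quad 2\le j\le N.$$

The least fixed point has all entries equal to $1$, and the $N$ singleton classes form a chain of singular classes. So $\nu=N$. The $j$th entry of the error is asymptotic to a positive multiple of $2^{-k/2^{j-1}}$.

**Example 4.12** On $[0,1]^2$, let

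$$F(x)=\Big(\frac{(1-x_1)^2}{2-x_2},\ (1-x_2)^3\Big)^T,\qquad x^0=0.$$

This function is admissible and analytic, but $F'$ is not monotone. Here $A=0$, and the two entries converge with ratios $1/2$ and $2/3$. The first is faster although its equation depends on $x_2$. So the relevant graph is that of $F'(s)$, rather than the dependency graph of $F$.

**Example 4.13** Finite multiplicity cannot be omitted. Let $F(x)=\exp(-1/(1-x))$ for $x<1$ and $F(x)=0$ for $x\ge1$. This $C^\infty$ function satisfies the hypotheses of Theorem 3.1 on $[1/2,1]$. Its Newton errors satisfy $e^{k+1}=e^k-(e^k)^2$, so they decay only like $1/k$.

## 5 Conclusion

For a differentiable order-convex function of Z-type, the sign condition $F(X_0)>0\ge F(Y_0)$ on $[X_0,Y_0]$ suffices for monotone convergence of the Newton method to the minimal solution. If $F$ is also analytic near that solution, each entry of the error either converges at least R-quadratically or is asymptotic to a geometric sequence with the ratio given by (4.3). For polynomial systems with nonnegative coefficients and a positive least fixed point, the worst asymptotic cost with $N$ unknowns is exactly $2^{N-1}$ steps per bit. The constants in these results depend on the equation, and we have not bounded the number of steps before the asymptotic behavior begins.
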